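# LIMITS TO THE REGULARITY OF THE APPROXIMATE SUBDIFFERENTIAL OF A CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The ε-subdifferential of a finite convex function on $\mathbf R^n$ is locally Lipschitz in $(x,\varepsilon)$ for $\varepsilon>0$. We show that in Euclidean dimension $n\ge4$ its Hausdorff distance to one of its own values can be, along a segment, any prescribed Lipschitz function, up to a positive factor and an affine term. This is false for $n\le3$. For $n\ge2$ we also construct convex functions whose ε-directional derivatives, for every $\varepsilon>0$ and every nonzero direction, are differences of convex functions on no ball.

## 0. Purpose and scope.

Let $h$ denote the Hausdorff distance. Improving on Asplund and Rockafellar [1] and on Nurminskii [11], Hiriart-Urruty [8, Theorem 3.2] proved that a Lipschitz convex function $f$ on a Banach space satisfies

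$$h(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x'))\le \frac{k}{\min(\varepsilon,\varepsilon')}\,(\|x-x'\|+|\varepsilon-\varepsilon'|).\tag{0.1}$$

The function $|x|$ on $\mathbf R$ shows that the order $1/\varepsilon$ is right. Our question is whether the *kind* of regularity in (0.1) can be improved.

Later work gives some reason to expect so. Lemaréchal and Nurminskii [10] proved that the support function $f'_\varepsilon(x;d)$ of $\partial_\varepsilon f(x)$ is directionally differentiable in $x$. Auslender [2] and Hiriart-Urruty [9] developed this into a theory of approximate second derivatives. Nurminski and Uryasev [12] observed in 2018 that the satisfactory second-order description once hoped for was still missing. We give two obstructions, both new to our knowledge.

The main one concerns the left side of (0.1) itself. Fix $(x',\varepsilon')$ and let $(x,\varepsilon)$ run along a segment of $\mathbf R^n\times\mathbf R_+^*$. Up to a positive factor and an affine term, the functions of one variable so obtained include:

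* for $n\ge4$, every Lipschitz function;
* for $n=3$, every function with a Hölder continuous derivative, but not every $C^1$ function.

For $n\le2$ they do not include every function with a Hölder continuous derivative. These are Theorems 3.1 and 3.3. In our examples $f$ is Lipschitz and has a Lipschitz gradient. The construction borrows from Whitney [15] the idea of spreading an interval over a Cantor set of larger dimension. Ferry [4] found the same break between dimensions 3 and 4 for the level sets of distance functions.

The second obstruction concerns one direction at a time. The natural strengthening of [10] would say that $f'_\varepsilon(\cdot\,;d)$ is *d.c.*, that is, a difference of convex functions. This holds locally if $f$ grows superlinearly and $\nabla f$ is locally Lipschitz. Suppose instead that $n\ge2$ and that $\nabla f$ is only required to be locally Hölder of every order less than 1. Theorem 2.3 shows that, for most such $f$ in the sense of Baire, the property fails on every ball, for all $\varepsilon>0$ and all $d\neq0$ simultaneously.

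Part I collects the tools. Part II treats the ε-directional derivatives. Part III, which does not depend on Part II, treats the Hausdorff distance. For standard convex analysis we refer to [13].

## I. Preliminary facts.

Throughout, $\mathbf R^n$ carries the Euclidean norm $|\cdot|$, $B$ is the closed unit ball, and $f:\mathbf R^n\to\mathbf R$ is convex. We write $[u]_{yz}=(u(z)-u(y))/(z-y)$. Recall that

$$p\in\partial_\varepsilon f(x)\iff f(x)+f^*(p)-\langle p,x\rangle\le\varepsilon,\tag{1.1}$$

$$f'_\varepsilon(x;d)=\max_{p\in\partial_\varepsilon f(x)}\langle p,d\rangle=\inf_{\lambda>0}\frac{f(x+\lambda d)-f(x)+\varepsilon}{\lambda}.\tag{1.2}$$

On compact subsets of $\mathbf R^n\times\mathbf R_+^*$ the sets $\partial_\varepsilon f(x)$ are uniformly bounded, and they are Lipschitz in $(x,\varepsilon)$ for $h$ by [8, Theorem 3.3].

A *segment of data* is a nonconstant affine map $y\mapsto(x(y),\varepsilon(y))$ from $[0,1]$ into $\mathbf R^n\times\mathbf R_+^*$. Given one, we put

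$$K_y=\partial_{\varepsilon(y)}f(x(y)).$$

The next proposition is a form of two standard facts: the transportation formula for ε-subgradients and the Hölder dependence of a projection on the set.

**PROPOSITION 1.1.** *Given $f$, a segment of data and a bounded set $C$, there is a constant $L$ such that the following hold for $p_0\in K_{y_0}$ and $p_1\in K_{y_1}$.*

(i) *If $\theta\in[0,1]$, $y=(1-\theta)y_0+\theta y_1$ and $p=(1-\theta)p_0+\theta p_1$, then*
$$\operatorname{dist}(p,K_y)\le L|p_1-p_0|\,|y_1-y_0|.$$

(ii) *If $p_0,p_1$ are the projections of one point $w\in C$ on $K_{y_0},K_{y_1}$, then $|p_1-p_0|^2\le L|y_1-y_0|$.*

PROOF. By (1.1) and the convexity of $f$ and $f^*$,

$$f(x(y))+f^*(p)-\langle p,x(y)\rangle\le\varepsilon(y)+\theta(1-\theta)\langle p_1-p_0,x(y_1)-x(y_0)\rangle .$$

The Lipschitz dependence on $\varepsilon$ now gives (i).

For (ii), let $p'$ be the point of $K_{y_0}$ nearest to $p_1$. Then

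$$\langle w-p_0,p_1-p_0\rangle\le\langle w-p_0,p_1-p'\rangle\le|w-p_0|\,h(K_{y_0},K_{y_1}).$$

Exchange the indices and add the two inequalities. ∎

**PROPOSITION 1.2.** *Let $1/(n-1)<\theta\le1$ and let $d_0\in\mathbf R^n$ be a unit vector. There are $\gamma\in\,]0,1]$ and unit vectors $d(y)$, $y\in[0,1]$, such that*

$$\langle d(y),d_0\rangle\ge\tfrac{15}{16},\qquad |d(y)-d(y')|\ge\gamma|y-y'|^\theta.\tag{1.3}$$

PROOF. Put $N=n-1$ and take an integer $M\ge2$ with $2M\le M^{N\theta}$. Fix an expansion of each $y$ in base $M^N$, and identify its digits with vectors $\xi_k(y)\in\{0,\dots,M-1\}^N$. Let $\Gamma(y)=\sum_{k\ge1}(2M)^{-k}\xi_k(y)$.

If the digits of $y$ and $y'$ first differ at place $k$, then $|y-y'|\le M^{-N(k-1)}$. Looking at a coordinate in which they differ, we get

$$|\Gamma(y)-\Gamma(y')|\ge(2M)^{-k}\Big(1-\frac{M-1}{2M-1}\Big)\ge\frac{|y-y'|^\theta}{4M}.$$

Identify $\mathbf R^N$ with $d_0^\perp$ and take $d=\delta\Gamma+(1-\delta^2|\Gamma|^2)^{1/2}d_0$ with $\delta>0$ small. ∎

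The map $d$ need not be continuous.

## II. ε-directional derivatives which are nowhere d.c.

In this Part $n\ge2$. Let $\mathscr X$ be the set of convex $C^1$ functions on $\mathbf R^n$ such that $f(x)/|x|\to\infty$ at infinity and $\nabla f$ is locally $\alpha$-Hölder for every $\alpha<1$. We give it the topology of $C^{1,\alpha}$ convergence on balls for all $\alpha<1$.

For a convex function, the growth condition says that for every $k$ there is $r>0$ with $\min_{|x|=r}f>f(0)+kr$. Hence $\mathscr X$ is a $G_\delta$ subset of a closed cone in a Fréchet space, and so it is a Baire space.

For a function $\varphi$ on a segment $\Sigma$ parametrized by arc length, define the variation of its slopes by

$$V(\varphi;\Sigma)=\sup_{y_0<\dots<y_m}\ \sum_{i=1}^{m-1}\big|[\varphi]_{y_iy_{i+1}}-[\varphi]_{y_{i-1}y_i}\big|.$$

This is a seminorm in $\varphi$, possibly infinite, and it vanishes on affine functions. It is lower semicontinuous for pointwise convergence and superadditive over adjacent subsegments. It is at most $2L$ for a convex $L$-Lipschitz function. Thus, if $\varphi$ is d.c. near a point, $V(\varphi;\Sigma)$ is bounded over all segments in some neighborhood of that point.

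For $f\in\mathscr X$ and $|d|=1$ we use the partial conjugate

$$\Phi_{f,d}(x,s)=\min_{\lambda\in\mathbf R}\{f(x+\lambda d)-\lambda s\},\qquad (x,s)\in\mathbf R^{n+1}.$$

The function minimized is convex and coercive, so $\Phi_{f,d}(x,s)$ is continuous in $(f,d)$. Also $\Phi_{f,d}(x+\mu d,s)=\Phi_{f,d}(x,s)+\mu s$.

**PROPOSITION 2.1.** *Let $f\in\mathscr X$, $|d|=1$ and $\varepsilon>0$. If $f'_\varepsilon(\cdot\,;d)$ is d.c. on some ball, then $\Phi_{f,d}$ is d.c. near some point of the form $(x_1,\langle\nabla f(x_1),d\rangle)$.*

PROOF. Write $x=(t,y)$ with $d=(1,0)$, and $w=f'_\varepsilon(\cdot\,;d)$. The infimum in (1.2) is attained at some $\lambda>0$. This $\lambda$ minimizes the convex function $\mu\mapsto f(x+\mu d)-\mu w(x)$ on $\mathbf R_+^*$, hence on $\mathbf R$. Therefore

$$\Phi_{f,d}(x,w(x))=f(x)-\varepsilon,\qquad w(x)=\langle\nabla f(x+\lambda d),d\rangle.\tag{2.1}$$

Let $w=w_1-w_2$ on the ball, with $w_1,w_2$ convex. Choose an interior point $x_0=(t_0,y_0)$ where both are differentiable, and a corresponding $\lambda$. For small $|\mu|$,

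$$w(x_0-\mu d)\le\frac{f(x_0+\lambda d)-f(x_0-\mu d)+\varepsilon}{\lambda+\mu},$$

with equality at $\mu=0$. Hence $\partial_tw(x_0)=(w(x_0)-\partial_tf(x_0))/\lambda\ge\varepsilon/\lambda^2>0$.

We now need a case of the d.c. implicit function theorem (compare [14]), which we prove directly. Choose

$$\partial_tw_2(x_0)<\beta_1<\beta_2<\partial_tw_1(x_0).$$

On a small box $I\times Y$ centered at $x_0$, the functions $w_1-\beta_it$ are strictly increasing in $t$ and the functions $w_2-\beta_it$ are strictly decreasing. So, for $(s,y)$ near $(w(x_0),y_0)$, the equation $w(t,y)=s$ has a unique solution $T=T(s,y)$ in $I$. Moreover

$$w_1(T,y)-\beta_iT=\min_{t\in I}\max\{w_1(t,y)-\beta_it,\ s+w_2(t,y)-\beta_it\}.$$

The right side is convex in $(s,y)$. Subtracting the cases $i=1,2$ shows that $T$ is d.c.

By (2.1), for these $(s,y)$ and all $t\in\mathbf R$,

$$\Phi_{f,d}((t,y),s)=f(T,y)-\varepsilon+(t-T)s.$$

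Compositions of locally d.c. maps in finite dimensions are locally d.c. (Hartman [7]). The conclusion follows with $x_1=x_0+\lambda d$. ∎

Call $R\in C^\infty(\mathbf R^n)$ *admissible* if it has compact support and $\frac12|\cdot|^2+R$ is convex. For $|d|=1$ put

$$R_d(x)=\min_{\lambda\in\mathbf R}\{R(x+\lambda d)+\tfrac12\lambda^2\}.$$

The function minimized is convex, so its critical points are its minimizers. If $x+\lambda d$ lies outside the support of $R$, then $\lambda$ is critical only when $\lambda=0$. Consequently:

(L) *If a closed ball contains $x$ and the support of $R$, it contains every minimizing point $x+\lambda d$.*

**PROPOSITION 2.2.** *For each $k>0$ there is a sequence of admissible functions $R$, supported in $\{\frac12<|x|<1\}$ and tending to $0$ in $C^{1,\alpha}$ for every $\alpha<1$, each of which has the following property. For every unit vector $d$, some segment $\Sigma\subset B$ satisfies $V(R_d;\Sigma)>k$.*

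PROOF. *One direction.* We use a lacunary form of the classical fact that bounded pure second derivatives do not bound the mixed one [3]. Write $x=(s,y)$ with $y\in\mathbf R^{n-1}$. Let $\beta$ be smooth, compactly supported and equal to $\cosh$ near $0$. Set

$$G_J(s,y)=\sum_{j=1}^J4^{-j}\cos(2^j(s+y_1))\,\beta(2^j(s-y_1)).$$

The functions $G_J$ and their gradients are uniformly bounded. With $\xi=2^j(s-y_1)$, the derivatives $\partial_s^2$ and $\partial_{y_1}^2$ of the $j$-th term are

$$\cos(2^j(s+y_1))\,(\beta''-\beta)(\xi)\mp2\sin(2^j(s+y_1))\,\beta'(\xi).$$

These are $O(|\xi|)$ and vanish for large $|\xi|$, so their sums are bounded uniformly in $J$.

We can therefore choose a smooth $\chi$, supported in the open unit ball and equal to a small positive constant near $0$, such that $H_J=\chi G_J$ satisfies

$$|\partial_s^2H_J|\le\tfrac12,\qquad\|D_y^2H_J\|\le\tfrac12\qquad\text{for all }J.$$

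Let $e=(1,1,0,\dots,0)/\sqrt2$ and $\Sigma_0=[-e,e]$. At $(r,r,0,\dots,0)$ with $r$ small, $H_J$ tends to $\chi(0)\sum4^{-j}\cos(2^{j+1}r)$. The derivative of this limit is a nonzero multiple of $\sum2^{-j}\sin(2^{j+1}r)$. That series has a finite derivative at no point (Hardy [6]), so it has unbounded variation on every interval. By lower semicontinuity we may fix $H=H_J$ with $V(H;\Sigma_0)>4k$.

Define

$$F(t,y)=\max_s\{st-\tfrac12s^2+\tfrac12|y|^2+H(s,y)\}.$$

This is a supremum of convex functions of $(t,y)$, and it is smooth by the implicit function theorem. Off the support of $H$ the maximizer is $s=t$, so $F=\frac12|\cdot|^2$ there. Thus $R^0=F-\frac12|\cdot|^2$ is admissible. Since $\frac12s^2-H$ is convex in $s$, conjugating back in $t$ gives $R^0_{e_1}=H$, where $e_1$ is the first basis vector. By lower semicontinuity, $V(R^0_d;\Sigma_0)>4k$ for all $d$ in an open neighborhood $U$ of $e_1$ in the sphere.

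*All directions.* Choose rotations $O_1,\dots,O_m$ such that the sets $O_jU$ cover the sphere. A small perturbation preserves this and makes the vectors $O_je$ distinct. For an integer $M$ put $\delta=1/(4M)$ and

$$c_{ij}=\big(\tfrac12+(2i-1)\delta\big)O_je,\qquad R(x)=\sum_{j=1}^m\sum_{i=1}^M\delta^2R^0\big(O_j^{-1}(x-c_{ij})/\delta\big).$$

For large $M$ the balls $c_{ij}+\delta B$ have disjoint interiors. Then $R$ is admissible, because convexity is a local property. As $M\to\infty$, $R$ tends to $0$ in $C^1$ with bounded second derivatives, hence in every $C^{1,\alpha}$ with $\alpha<1$.

Let $x\in c_{ij}+\delta B$. By (L), a minimizing point for the $(i,j)$ summand alone lies in this ball, so it is also critical for $R$. Hence

$$R_d(x)=\delta^2R^0_{O_j^{-1}d}\big(O_j^{-1}(x-c_{ij})/\delta\big).$$

If $d\in O_jU$, take $\Sigma=[\frac12O_je,O_je]$. It consists of $M$ adjacent diameters, each contributing more than $4k\delta$. So $V(R_d;\Sigma)>k$. ∎

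**THEOREM 2.3.** *Let $n\ge2$. For all $f$ in a dense $G_\delta$ subset of $\mathscr X$, for every $\varepsilon>0$ and every $d\ne0$, the function $f'_\varepsilon(\cdot\,;d)$ is d.c. on no ball.*

PROOF. For $z\in\mathbf Q^n$ and an integer $k\ge1$, let $\mathscr G(z,k)$ be the set of $f\in\mathscr X$ with the following property. For every unit $d$, the open ball of $\mathbf R^{n+1}$ with center $(z,\langle\nabla f(z),d\rangle)$ and radius $1/k$ contains a segment $\Sigma$ with $V(\Phi_{f,d};\Sigma)>k$.

The condition on the pair $(f,d)$ is open and the sphere is compact, so $\mathscr G(z,k)$ is open. We show that it is dense.

By mollifying and adding a small multiple of $|x|^2$, we may start from a smooth strongly convex $f$. By means of a cutoff we replace it near $z$ by its Taylor polynomial of order two, a change which can be made arbitrarily small in $C^2$. So we may assume

$$f(x)=\ell(x)+\tfrac12|A(x-z)|^2\quad\text{for }|A(x-z)|\le2\rho,$$

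with $\ell$ affine and $A$ invertible. Fix $\rho$ so small that, for every unit $d$, the injective affine map

$$\xi\mapsto(x,s)=\big(z+\rho A^{-1}\xi,\ \langle\nabla f(z),d\rangle+\rho\langle\xi,Ad\rangle\big)\tag{2.2}$$

has Lipschitz constant less than $1/k$.

Take $R$ from Proposition 2.2, with $k'=2+k/\rho^2$ in place of $k$, and put

$$\tilde f(x)=f(x)+\rho^2R(A(x-z)/\rho).$$

Then $\tilde f\in\mathscr X$, it agrees with $f$ near $z$, and it can be taken arbitrarily close to $f$.

Let $d'=Ad/|Ad|$, $\xi\in B$ and $\lambda=\rho\mu/|Ad|$. As long as $|\xi+\mu d'|\le2$,

$$\tilde f(x+\lambda d)-\lambda s=\ell(x)+\rho^2\big(\tfrac12|\xi|^2+R(\xi+\mu d')+\tfrac12\mu^2\big).$$

By (L) and convexity in $\lambda$, it follows that

$$\Phi_{\tilde f,d}(x,s)=\ell(x)+\rho^2\big(\tfrac12|\xi|^2+R_{d'}(\xi)\big).$$

Consider the segment which Proposition 2.2 gives for $d'$. On it $\frac12|\xi|^2$ has $V\le2$, and (2.2) shortens lengths. On its image, $\Phi_{\tilde f,d}$ therefore has $V>\rho^2(k'-2)=k$. So $\tilde f\in\mathscr G(z,k)$.

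By Baire's theorem the intersection of all the $\mathscr G(z,k)$ is a dense $G_\delta$. For $f$ in it and $|d|=1$, $V(\Phi_{f,d};\cdot)$ is unbounded in every neighborhood of every point $(x_1,\langle\nabla f(x_1),d\rangle)$. Proposition 2.1 and positive homogeneity in $d$ finish the proof. ∎

REMARK. The exponent $\alpha=1$ cannot be reached. Suppose $f\in\mathscr X$ has a locally Lipschitz gradient. For $x$ in a ball, the minimizers in (1.2) stay in a compact subset of $\mathbf R_+^*$. On that ball $f'_\varepsilon(\cdot\,;d)$ is then an infimum of functions with uniformly Lipschitz gradients, hence a concave function plus a quadratic.

## III. Prescribing the Hausdorff distance.

**THEOREM 3.1.** *Let $v:[0,1]\to\mathbf R$. Suppose either that $n\ge4$ and $v$ is Lipschitz, or that $n=3$ and $v$ has a Hölder continuous derivative. Let any segment of data be given, and put $\varepsilon'=\min_y\varepsilon(y)$. Then there are a Lipschitz convex function $f$ on $\mathbf R^n$ with Lipschitz gradient, a point $x'$, and constants $a_0,a_1\in\mathbf R$, $a_2>0$, such that*

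$$h\big(\partial_{\varepsilon(y)}f(x(y)),\,\partial_{\varepsilon'}f(x')\big)=a_0+a_1y+a_2v(y)\qquad\text{for all }y\in[0,1].\tag{3.1}$$

PROOF. We shall make $\partial_{\varepsilon'}f(x')$ a small ball about $0$, and place the point of $K_y$ farthest from $0$ in the direction $d(y)$ of Proposition 1.2. These directions are so far apart that the choices for different $y$ do not interfere.

*Step 1: the constants.* After a translation, and a reversal of $[0,1]$ if necessary,

$$x(y)=ye,\qquad\varepsilon(y)=\varepsilon'+\kappa y,\qquad\kappa\ge0,\quad(e,\kappa)\ne0.$$

Let $\alpha=0$ if $n\ge4$. If $n=3$, let $\alpha\in\,]0,1[$ be a Hölder exponent of $v'$. We normalize $v$ so that $v(0)=0$, $v$ is 1-Lipschitz, and

$$|[v]_{zy}-[v]_{y'z}|\le2(y-y')^\alpha\qquad(y'<z<y).\tag{3.2}$$

Choose a unit vector $d_0$ with $e=|e|d_0$. Take $\gamma$ and $d(y)$ from Proposition 1.2 with $\theta=(1+\alpha)/2$. Choose $a>0$ with $16a|e|\le\varepsilon'$, and set

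$$Q=a|e|+\kappa,\qquad b=\min\Big\{\frac\gamma{200},\frac{Q}{8\varepsilon(1)}\Big\},\qquad u(y)=a\Big(1+by+\frac{b\gamma}2v(y)\Big).$$

All slopes of $u$ lie in $[ab/2,2ab]$, and $a\le u\le2a$.

The function $u^2$ satisfies (3.2) with some constant in place of 2. So for small $\lambda>0$ the function $\eta(y)=\varepsilon(y)-\frac\lambda2u(y)^2$ satisfies

$$\eta\ge\frac{\varepsilon'}2,\qquad\kappa-\frac Q4\le[\eta]_{yz}\le\kappa,\qquad|[\eta]_{zy}-[\eta]_{y'z}|\le\gamma Q(y-y')^\alpha,\tag{3.3}$$

the second for all $y\ne z$ and the third for $y'<z<y$. Fix such a $\lambda$.

*Step 2: the function.* Put $r=2\varepsilon'/a$, $x'=-rd_0$ and $Z=x'+(r+|e|)B$. The ball $Z$ contains every $x(y)$. Define

$$\ell_y(x)=u(y)\langle d(y),x-ye\rangle-\eta(y),\qquad g=\max\Big\{\frac a2\operatorname{dist}(\cdot,Z),\ \sup_y\ell_y\Big\}.$$

On $Z$, (1.3) and (3.3) give $\ell_y\le2a(r/16+2|e|)-\varepsilon'/2\le0$. So $g$ is convex, $2a$-Lipschitz, nonnegative, and zero on $Z$.

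Let $f$ be the infimal convolution of $g$ with $|\cdot|^2/(2\lambda)$. It has the same four properties, its gradient is Lipschitz, and $f^*=g^*+\frac\lambda2|\cdot|^2$. For $x\in Z$, (1.1) becomes

$$p\in\partial_\varepsilon f(x)\iff g^*(p)-\langle p,x\rangle+\tfrac\lambda2|p|^2\le\varepsilon.\tag{3.4}$$

*Step 3: the main estimate.* We claim that for every $z\in[0,1]$ and every unit vector $d$ there is $\tau>0$ with

$$\tau\,[\,g(ze+d/\tau)+\eta(z)\,]\le u(z).\tag{3.5}$$

We check this for each function in the definition of $g$. For the distance term it suffices that $\tau\le4ab/Q$, since then $a/2+\tau\varepsilon(1)\le a$. For $\ell_z$ it always holds.

For $y\ne z$ put

$$q(y)=u(y)\langle d(y),e\rangle+[\eta]_{yz},\qquad D(y)=\frac{u(y)\,|d(y)-d|^2}{2|y-z|}.$$

By (1.3) and (3.3), $Q/2\le q(y)\le2Q$. The condition for $\ell_y$ reads

$$u(y)\langle d(y),d\rangle+\tau(z-y)q(y)\le u(z).$$

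Since $\langle d(y),d\rangle=1-\frac12|d(y)-d|^2$, these conditions amount to

$$\tau\ge\tau_-(y):=\frac{[u]_{zy}-D(y)}{q(y)}\quad(y>z),\qquad\tau\le\tau_+(y'):=\frac{[u]_{y'z}+D(y')}{q(y')}\quad(y'<z).$$

We have $\tau_-\le4ab/Q$ and $\tau_+\ge ab/(4Q)$. Hence $\tau=\max\{ab/(4Q),\sup\tau_-\}$ will do, provided that $\tau_-(y)\le\tau_+(y')$ whenever $y'<z<y$.

To prove this, let $W=|d(y)-d(y')|^2/(y-y')$. By (1.3),

$$(y-y')^\alpha\le W/\gamma^2,\qquad|d(y)-d(y')|\le W/\gamma.$$

The Cauchy–Schwarz and triangle inequalities give

$$\frac{D(y)}{q(y)}+\frac{D(y')}{q(y')}\ge\frac a{4Q}\Big(\frac{|d(y)-d|^2}{y-z}+\frac{|d-d(y')|^2}{z-y'}\Big)\ge\frac{aW}{4Q}.\tag{3.6}$$

Because $u$ is increasing and $\langle d(y),e\rangle\ge0$,

$$q(y')-q(y)\le2a|e|\,|d(y)-d(y')|+\gamma Q(y-y')^\alpha\le3QW/\gamma.$$

By (3.2), $[u]_{zy}-[u]_{y'z}\le abW/\gamma$. Therefore

$$\frac{[u]_{zy}}{q(y)}-\frac{[u]_{y'z}}{q(y')}=\frac{[u]_{zy}-[u]_{y'z}}{q(y)}+[u]_{y'z}\,\frac{q(y')-q(y)}{q(y)q(y')}\le\frac{26\,b}{\gamma}\cdot\frac{aW}{Q}\le\frac{aW}{4Q}.$$

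Together with (3.6), this gives $\tau_-(y)\le\tau_+(y')$, and (3.5) is proved. By (1.2) it implies

$$\partial_{\eta(z)}g(ze)\subset u(z)B.\tag{3.7}$$

*Step 4: the two sets.* Since $g\ge\ell_z$, (3.4) shows that $u(z)d(z)\in K_z$. Conversely, if $p\in K_z$ and $|p|\ge u(z)$, then (3.4) gives $p\in\partial_{\eta(z)}g(ze)$, and (3.7) gives $|p|=u(z)$. Thus

$$\max_{p\in K_z}|p|=u(z).\tag{3.8}$$

Also $0\in K_z$, since $ze$ minimizes $f$.

The function $g$ lies between $\frac a2\operatorname{dist}(\cdot,Z)$ and the indicator function of $Z$. Hence $g^*(p)-\langle p,x'\rangle\ge(r+|e|)|p|$, with equality for $|p|\le a/2$. By (3.4), $\partial_{\varepsilon'}f(x')=r_0B$, where $r_0>0$ is defined by $(r+|e|)r_0+\frac\lambda2r_0^2=\varepsilon'$ and so satisfies $r_0\le a/2$.

The largest distance from a point of $K_z$ to $r_0B$ is $u(z)-r_0$. Every point of $r_0B$ is within $r_0\le u(z)-r_0$ of $K_z$. So $h(K_z,r_0B)=u(z)-r_0$, which is (3.1). ∎

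**COROLLARY 3.2.** *Let $n\ge4$ and fix a segment of data. Let $\mathscr V$ be a vector space of functions on $[0,1]$ which contains the affine functions. Suppose it contains the left side of (3.1) for every $x'$ and every Lipschitz convex $f$ with Lipschitz gradient. Then $\mathscr V$ contains all Lipschitz functions.*

PROOF. Solve (3.1) for $v$. ∎

For instance, the distance in (0.1) can fail to have one-sided derivatives on a dense subset of a segment, although each $f'_\varepsilon(\cdot\,;d)$ has them everywhere. It can also be $C^1$ with a nowhere differentiable derivative.

REMARK 1. Both variables are covered separately: $\kappa=0$ fixes $\varepsilon$, and $e=0$ fixes $x$. Since $\nabla f=0$ on $Z$, (3.8) also says that $h(\partial_{\varepsilon(y)}f(x(y)),\partial f(x(y)))=u(y)$. The gap between the approximate and the exact subdifferential is thus equally arbitrary.

REMARK 2. Composing $f$ with an orthogonal projection carries the examples over to every real Hilbert space of dimension at least 4.

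We now show that neither dimension in Theorem 3.1 can be lowered, even if $f$ may be any finite convex function and $\partial_{\varepsilon'}f(x')$ is replaced by any compact convex set.

**THEOREM 3.3.** *Let $n\le3$. There is a $C^1$ function $v$ on $[0,1]$ such that no identity*

$$h(K_y,C)=a_0+a_1y+a_2v(y)\quad(0\le y\le1),\qquad a_2>0,\tag{3.9}$$

*holds, whatever the convex function $f:\mathbf R^n\to\mathbf R$, the segment of data and the nonempty compact convex set $C$. If $n\le2$, $v$ can be chosen with a Hölder continuous derivative.*

PROOF. An example on $\mathbf R$ would give one on $\mathbf R^2$, so let $n\in\{2,3\}$ and $N=n-1$.

*Step 1: the function $v$.* Start from $[0,1]$. At stage $k\ge1$, remove from each of the $2^{k-1}$ remaining intervals the central open interval of length $g_k=2^{-k-1}k^{-3/2}$. This is possible because $\sum2^{k-1}g_k<1$. Let $A$ be the resulting Cantor set.

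Put $v=0$ on $A$. On a gap $]c,c+g_k[$ of stage $k$ put

$$v(y)=-\omega_k\sin^2\frac{\pi(y-c)}{g_k},\qquad\omega_k=\begin{cases}2^{-k}k^{-2}&(n=3),\\ g_k^{5/4}&(n=2).\end{cases}$$

Since $\omega_k/g_k\to0$, $v$ is $C^1$. For $n=2$ its derivative is Hölder of order $1/4$. In both cases

$$\omega_{k+1}\le\tfrac12\omega_k,\qquad2^{3k/2}\omega_k\to\infty,\qquad\sum_k2^{k/N}\sqrt{\omega_k}=\infty.\tag{3.10}$$

Suppose that (3.9) holds, and write $u(y)=h(K_y,C)$. Below, $L$ denotes various constants independent of $k$ and of the points considered.

*Step 2: for $y\in A\cap\,]0,1[$ we have $u(y)>0$, and there is $p_y\in K_y$ with $\operatorname{dist}(p_y,C)=u(y)$.*

Otherwise $u(y)=\operatorname{dist}(w,K_y)$ for some $w\in C$. Let $y_0$ be the center of the gap removed at stage $k$ from the interval containing $y$, and let $y_1=2y-y_0$. For large $k$, $y_1\in[0,1]$.

The projections of $w$ on $K_{y_0}$ and $K_{y_1}$ are at distances at most $u(y_0)$ and $u(y_1)$ from $w$. Applying both parts of Proposition 1.1 to them, we obtain

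$$u(y)\le\tfrac12(u(y_0)+u(y_1))+L|y_1-y_0|^{3/2}.$$

Now $v(y)=0$, $v(y_0)=-\omega_k$ and $v(y_1)\le0$. So $\omega_k\le L2^{-3k/2}$ for all large $k$, contrary to (3.10).

*Step 3: the points $p_y$ are far apart.* Fix an interval $J\subset\,]0,1[$, remaining after some stage $k_0$, on which $u$ has a positive lower bound. Let $y_0,y_1\in A\cap J$ be first separated at stage $k$, so that $|y_1-y_0|\le2^{1-k}$. Write the center of the separating gap as $y=(1-\theta)y_0+\theta y_1$, and put

$$p=(1-\theta)p_{y_0}+\theta p_{y_1},\qquad\bar u=(1-\theta)u(y_0)+\theta u(y_1)=u(y)+a_2\omega_k.$$

The function $\operatorname{dist}(\cdot,C)^2-|\cdot|^2$ is concave, being an infimum of affine functions. Hence $\operatorname{dist}(p,C)^2\ge\bar u^2-|p_{y_1}-p_{y_0}|^2$. With Proposition 1.1 (i) this gives

$$\bar u-\frac{|p_{y_1}-p_{y_0}|^2}{\bar u}\le\operatorname{dist}(p,C)\le u(y)+L|p_{y_1}-p_{y_0}|\,|y_1-y_0|.$$

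Therefore

$$\omega_k\le L\big(|p_{y_1}-p_{y_0}|^2+4^{-k}\big).\tag{3.11}$$

Let $P$ be the projection on $C$. The point $\hat p_y=Pp_y+(p_y-Pp_y)/u(y)$ lies on the boundary $S$ of $C+B$, and

$$p_y=P\hat p_y+u(y)(\hat p_y-P\hat p_y).$$

Since $P$ and $u$ are Lipschitz, (3.11) holds with $\hat p$ in place of $p$. Replacing $J$ by a subinterval of a later stage, still called $k_0$, we absorb the term $4^{-k}$ by (3.10).

Radial projection makes $S$ bi-Lipschitz equivalent to a sphere. Project the two hemispheres stereographically, place their images far apart and rescale. This gives a bounded, discontinuous map of $S$ into $\mathbf R^N$ which expands all distances by at least any prescribed factor. Composing it with $y\mapsto\hat p_y$, we obtain a bounded map $\Gamma:A\cap J\to\mathbf R^N$ such that, with $r_k=\sqrt{\omega_k}$,

$$|\Gamma(y_1)-\Gamma(y_0)|\ge2r_k\quad\text{whenever }y_0,y_1\text{ are first separated at stage }k.\tag{3.12}$$

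*Step 4: there is not enough room in $\mathbf R^N$.* For an interval $I\subset J$ remaining after stage $k\ge k_0$, let $U_I$ be the open $r_k$-neighborhood of $\Gamma(A\cap I)$. If $I'$ and $I''$ are its two successors, then $U_{I'}$ and $U_{I''}$ are disjoint by (3.12), and

$$U_I=(U_{I'}\cup U_{I''})+(r_k-r_{k+1})B_N,$$

where $B_N$ is the open unit ball of $\mathbf R^N$.

Normalize volume so that $\operatorname{vol}B_N=1$, and let $m_k$ be the least of the numbers $(\operatorname{vol}U_I)^{1/N}$ at stage $k$. For nonempty bounded open sets $X,Y$, the Brunn–Minkowski inequality [5] states that

$$\operatorname{vol}(X+Y)^{1/N}\ge(\operatorname{vol}X)^{1/N}+(\operatorname{vol}Y)^{1/N}.$$

Since $r_{k+1}\le r_k/\sqrt2$, it yields $m_k\ge2^{1/N}m_{k+1}+(1-2^{-1/2})r_k$. Iterating and using (3.10),

$$2^{k_0/N}m_{k_0}\ge(1-2^{-1/2})\sum_{k\ge k_0}2^{k/N}\sqrt{\omega_k}=\infty.$$

This is impossible because $\Gamma$ is bounded. ∎

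## REFERENCES

1. E. Asplund and R. T. Rockafellar, *Gradients of convex functions*, Trans. Amer. Math. Soc. 139 (1969), 443–467.
2. A. Auslender, *On the differential properties of the support function of the ε-subdifferential of a convex function*, Math. Programming 24 (1982), 257–268.
3. K. de Leeuw and H. Mirkil, *A priori estimates for differential operators in $L_\infty$ norm*, Illinois J. Math. 8 (1964), 112–124.
4. S. Ferry, *When ε-boundaries are manifolds*, Fund. Math. 90 (1976), 199–210.
5. R. J. Gardner, *The Brunn–Minkowski inequality*, Bull. Amer. Math. Soc. 39 (2002), 355–405.
6. G. H. Hardy, *Weierstrass's non-differentiable function*, Trans. Amer. Math. Soc. 17 (1916), 301–325.
7. P. Hartman, *On functions representable as a difference of convex functions*, Pacific J. Math. 9 (1959), 707–713.
8. J.-B. Hiriart-Urruty, *Lipschitz r-continuity of the approximate subdifferential of a convex function*, Math. Scand. 47 (1980), 123–134.
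9. J.-B. Hiriart-Urruty, *Approximating a second-order directional derivative for nonsmooth convex functions*, SIAM J. Control Optim. 20 (1982), 783–807.
10. C. Lemaréchal and E. A. Nurminskii, *Sur la différentiabilité de la fonction d'appui du sous-différentiel approché*, C. R. Acad. Sci. Paris 290 (1980), 855–858.
11. E. A. Nurminskii, *On ε-differential mappings and their applications in nondifferentiable optimization*, Working paper 78-58, I.I.A.S.A., 1978.
12. E. Nurminski and S. Uryasev, *Yet another convex sets subtraction with application in nondifferentiable optimization*, arXiv:1801.06946, 2018.
13. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
14. L. Veselý and L. Zajíček, *Delta-convex mappings between Banach spaces and applications*, Dissertationes Math. 289 (1989).
15. H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935), 514–517.
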